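# On the Minimal Oracle for Exploring Any Block MDP with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement learning* (RL) from rich observations is normally built on a supervised learning oracle. We study which oracle is needed for *reward-free exploration of Block MDPs* when the learner may *reset* to earlier observations. Regression from noisy labels was known to be sufficient, but only regression from noiseless labels was known to be necessary. We close this gap. For *every* decoder class, noisy regression reduces in polynomial time to exploration with resets, already with two steps and two actions. Hence the two problems are equivalent, and the noiseless oracle is insufficient if learning parities with noise is hard. With two latent states, exploration with resets is equivalent to PAC learning under random classification noise.

## 1 Introduction

A *Block MDP* has a few latent states, which the agent sees only through high-dimensional observations (Du et al., 2019). An unknown *decoder* from a known class $\Phi$ maps each observation to its state. Efficient algorithms handle $\Phi$ through an *oracle* for some supervised learning problem. An oracle is *minimal* if RL reduces to it and it reduces to RL (Golowich et al., 2024b). Such an oracle tells us exactly which decoder classes admit efficient RL.

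For reward-free exploration from ordinary episodes, Rohatgi & Foster (2025) proved that regression on *pairs* of observations is minimal, under a regularity condition on $\Phi$. For exploration with *resets*, which simulators typically provide, they obtained bounds that do not match. Regression on single observations with *noisy* labels is sufficient, and its *noiseless* special case is necessary. These two oracles are believed to be far apart. For parities, the noiseless one is Gaussian elimination and the noisy one is *learning parities with noise* (LPN).

The gap has a concrete cause. The usual reduction from regression to RL shows an example $x$ to the agent and lets its label determine what happens next. An agent with resets can return to $x$ and demand a second independent label, which a dataset cannot supply. Such an agent can even average the noise away. One might therefore expect that it never has to learn from noisy labels.

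We prove that it does. Our main results are as follows:

- Noisy regression is necessary, and hence minimal, for exploration with resets. No condition on $\Phi$ is required (Theorem 7 in Sec. 4.2).
- With two states, two steps and two actions, even improving on the factor $1/2$ that random actions attain requires learning under a constant noise rate (Theorem 9 in Sec. 4.3).

Our reduction places the examples at the *end* of an episode. Sorting noisy data by label gives two unlabeled sets, which mix the same components with different weights. We let the action select the set from which the last observation is drawn. A reset then merely asks for another draw from one of the sets.

The main difficulty lies at the *start* of the episode. We need many start observations, or else the agent could output every policy. But the transitions out of them must respect their latent states, which we do not know. We therefore add start observations one at a time, and use the agent itself to keep a short list of their possible labelings. If the list ever loses the true labeling, we obtain a test between the two sets. If it never does, the final list gives such a test. Boosting turns either test into a regressor.

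## 2 Problem setting and related work

Let $\mathcal X\subseteq\{0,1\}^n$, and let $\Phi$ be a class of maps from $\mathcal X$ to a set of $S$ latent states. For a distribution $P$ and a function $g$, write $Pg=\mathbb E_{x\sim P}[g(x)]$.

**Interaction process.** A $\Phi$-decodable Block MDP has $H$ steps, $A$ actions and a decoder $\phi\in\Phi$. At step $h$, the state $s_h$ emits an observation $x_h$ from a distribution that depends on $(h,s_h)$ and is supported on $\phi^{-1}(s_h)$. The law of $s_{h+1}$ depends only on $(h,s_h,a_h)$.

An algorithm with *reset access* can make two kinds of queries. It may draw a fresh $x_1$. It may also name a step $h<H$, an observation it has seen at that step, and an action, and receive a fresh next observation.

**Performance measure.** A policy $\pi$ maps observations to action distributions at each step and is represented by a circuit. Let $d_h^\pi(s)$ be the probability that $s_h=s$ under $\pi$. A set $\Psi$ of policies is an *$(\alpha,\epsilon)$-cover* if

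$$\max_{\pi\in\Psi}d_h^\pi(s)\ \ge\ \alpha\max_{\pi}d_h^\pi(s)-\epsilon\qquad\text{for all }h,s. \tag{1}$$

An *explorer* has reset access and outputs a $(1,\epsilon)$-cover with probability at least $1-\delta$. This is the reward-free task of Rohatgi & Foster (2025). *Efficient* means time polynomial in $n,S,H,A,1/\epsilon$ and $1/\delta$.

We only invoke explorers with $H=A=2$ and $\delta=1/4$. Let the integer $T(\epsilon)\ge1/\epsilon$ bound the running time in this case. It also bounds the number of queries and the number and size of the policies. On any input, we stop the explorer after $T(\epsilon)$ steps and treat a missing or malformed output as empty.

**Supervised learning oracles.** In *(one-context) regression*, we receive i.i.d. examples $(x,y)$ with $x\sim D$, $y\in\{0,1\}$ and

$$\mathbb E[y\mid x]=F(x):=f(\phi(x)).$$

The distribution $D$, the decoder $\phi\in\Phi$ and the $[0,1]$-valued map $f$ are arbitrary and unknown. With probability at least $1-\delta$, we must output $R:\mathcal X\to[0,1]$ with

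$$e(R):=\mathbb E_{x\sim D}\big[(R(x)-F(x))^2\big]\le\epsilon.$$

*Noiseless regression* is the case where $f$ takes values in $\{0,1\}$. We use one external result.

**Theorem 1** (Rohatgi & Foster, 2025, Theorem 4.1). *If $\Phi$ has an efficient regression algorithm, then it has an efficient explorer.*

Their regularity condition asks for two fully observed states, and it is immaterial in this direction. We can add two such states to $\Phi$, and extend the regression algorithm by averaging the labels of the two new observations.

**Related work.** Golowich et al. (2024a) reduced regression to episodic RL, and Golowich et al. (2024b) gave cryptographic evidence against the converse. Mhammedi et al. (2024) established statistical benefits of resets. The closest work is Rohatgi & Foster (2025). To our knowledge, their noiseless reduction is the strongest previous necessity result for this task.

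Noisy labels have been viewed as two mutually contaminated samples by Scott et al. (2013) and Menon et al. (2015). Lu et al. (2019) showed that signed combinations of two unlabeled sets with known, different class priors recover the risk of any binary classifier. We use the same linear structure in (2) and (5), with unknown priors and, in (2), any number of components.

Turning a test into a predictor is the hybrid argument of Yao (1982), which Vadhan (2017) and Kothari & Livni (2018) used to relate refutation and learning. Boosting by splitting and merging level sets is due to Mansour & McAllester (2002), with noisy and real-valued versions by Kalai & Servedio (2005), Kalai (2004) and Globus-Harris et al. (2023). Sec. 3 adapts this known method. Extending a short list of candidates one bit at a time is a classical device in complexity theory (Fortune, 1979; Cai & Hemachandra, 1991). Our contribution is the extraction of a test from an explorer in Sec. 4.

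## 3 Learning from a weak separator

We first show that regression only requires telling two unlabeled sets apart slightly better than chance. All proofs are in Appendix A.

### 3.1 Noisy labels as two unlabeled sets

**Definition 2.** Distributions $(P_0,P_1)$ form a *$\Phi$-pair with gap $\Delta$* if there are $\phi\in\Phi$, distributions $O_s$ supported on $\phi^{-1}(s)$, and probability vectors $\theta_0,\theta_1$ such that

$$P_y=\sum\nolimits_s\theta_y(s)\,O_s\quad(y=0,1),\qquad \tfrac12\|\theta_1-\theta_0\|_1\ge\Delta.$$

Fix a regression problem and a set $C\subseteq\mathcal X$ with $D(C)>0$. Let $v_C=\operatorname{Var}(F\mid C)$ and $p_C=\mathbb E[y\mid C]$. Let $P_y^C$ be the law of $x$ given that $x\in C$ and the label is $y$.

**Lemma 3.** *If $v_C>0$, then $(P_0^C,P_1^C)$ is a $\Phi$-pair with gap $2v_C$, and $p_C(1-p_C)\ge v_C$. Moreover, for every $g$,*

$$\operatorname{Cov}(g,F\mid C)=p_C(1-p_C)\,\big(P_1^Cg-P_0^Cg\big). \tag{2}$$

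### 3.2 Possibility of boosting

**Definition 4.** A *$\gamma$-separator* for $(P_0,P_1)$ takes $\lceil1/\gamma\rceil$ samples from each distribution and outputs a program $g:\mathcal X\to\{0,1\}$ such that

$$\Pr\big[P_1g-P_0g\ge\gamma\big]\ge\gamma.$$

The separator and its output must run in time $\operatorname{poly}(n,1/\gamma)$ on all inputs.

**Theorem 5.** *Fix a regression problem. Suppose that one procedure is a $\gamma$-separator for $(P_0^C,P_1^C)$ for every $C$ with $v_C\ge\epsilon/4$. Then in time $\operatorname{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$ we can find a program $R$ that satisfies $e(R)\le\epsilon$ with probability at least $1-\delta$. Its evaluation time obeys the same bound.*

A separator may thus have a tiny advantage and may fail most of the time. This leaves room for polynomially many guesses, which we will need.

## 4 Learning from an explorer

We now construct a separator from an arbitrary explorer.

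### 4.1 A two-step environment that tolerates resets

Fix a $\Phi$-pair $(P_0,P_1)$. For start observations $w=(w_1,\dots,w_m)$ and bits $b\in\{0,1\}^m$, define an environment $\mathcal M(w,b)$ with actions $\{0,1\}$:

1. The first observation is $w_i$ for a uniformly random $i$.
2. From $w_i$, action $b_i$ leads to a fresh draw from $P_1$. The other action leads to a fresh draw from $P_0$.

If an observation is repeated in $w$, step 2 uses its first index. Reset access to $\mathcal M(w,b)$ can be simulated exactly from samples of $P_0$ and $P_1$.

Suppose that $b_i$ is a function of $\phi(w_i)$. Then $\mathcal M(w,b)$ is a $\Phi$-decodable Block MDP. Its emissions are the conditional laws of $w_i$ given $\phi(w_i)$ at step 1, and the $O_s$ at step 2. For every state $s$,

$$d_2^\pi(s)=\theta_0(s)+\big(\theta_1(s)-\theta_0(s)\big)\operatorname{agr}(\pi),\qquad \operatorname{agr}(\pi):=\frac1m\sum_{i=1}^m\pi(b_i\mid w_i). \tag{3}$$

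An accurate cover must therefore contain a policy that reveals $b$.

Now consider a *blind run*, in which we answer every transition from $P_0$. A blind run does not depend on $b$. If it usually fails to reveal a valid $b$, then the explorer behaves differently on $P_0$ and $P_1$, and we have a test. However, running this test requires a valid $b$, and guessing one can cost $2^m$ trials.

We avoid this cost by looking at the *shortest prefix* of $w$ on which the blind run usually fails. On the prefix just before it, the blind run supplies a short list containing the right labeling, so only one further bit must be guessed. If there is no such prefix, then the blind run lists the labels of a long sequence of observations. That gives a second kind of test.

**Theorem 6.** *Let $\Phi$ have an explorer for $H=A=2$. Let $\Delta\in(0,1]$, and let the integer $M$ satisfy*

$$M\ge 8\Delta^{-2}\ln(16T),\qquad\text{where } T=T\big(\Delta/(3SM)\big). \tag{4}$$

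*Then there is one procedure that is a $1/(256T^3)$-separator for every $\Phi$-pair with gap $\Delta$.*

Condition (4) involves $T$ only through its logarithm. For an efficient explorer it holds with $M=O(\Delta^{-2}\log(2nS/\Delta))$.

### 4.2 Necessity of regression, and the minimal oracle

**Theorem 7.** *For every class $\Phi$, the following are equivalent:*

1. *$\Phi$ has an efficient explorer.*
2. *$\Phi$ has an efficient explorer for $H=A=2$.*
3. *Given $\Delta$, one procedure is a $1/\operatorname{poly}(n,S,1/\Delta)$-separator for all $\Phi$-pairs with gap $\Delta$.*
4. *$\Phi$ has an efficient regression algorithm.*

*The reduction from regression to exploration uses the explorer as a black box, supplying only its random bits and the answers to its queries. Its output can be taken to be a constant or an average of policies returned by the explorer.*

The last sentence ensures that the predictor is an ordinary circuit, even when the explorer is an oracle.

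Theorem 7 shows that long horizons and large action sets add only polynomial difficulty once resets are available. It also determines when resets help. For regular classes, episodic exploration is equivalent to regression on pairs (Rohatgi & Foster, 2025). Resets therefore turn an intractable class into a tractable one exactly when regression is easy on single observations and hard on pairs.

**Special case.** Let $\Phi$ consist of Boolean functions. In PAC learning with *random classification noise* (Angluin & Laird, 1988), each label is flipped independently with probability $\eta$. The learner is given a bound $\eta\le\bar\eta<1/2$ and may take time polynomial in $1/(1-2\bar\eta)$.

**Corollary 8.** *A Boolean class has an efficient explorer if and only if it is efficiently PAC learnable, possibly improperly, under random classification noise.*

### 4.3 Weaker covers, and insufficiency of noiseless regression

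Many algorithms guarantee (1) only for some $\alpha<1$ (e.g., Misra et al., 2020; Mhammedi et al., 2023). When $H=A=2$, the uniformly random policy is a $(1/2,0)$-cover, and no learning is needed. Every larger constant already requires tolerance to noise.

**Theorem 9.** *Let $\Phi$ be Boolean. Fix constants $\alpha\in(1/2,1]$ and $0<\eta<1-1/(2\alpha)$, and put $\kappa=\alpha-\frac1{2(1-\eta)}>0$. Suppose that for $H=A=2$, an algorithm with reset access finds an $(\alpha,\epsilon_0)$-cover with probability at least $3/4$ in time $T(\epsilon_0)$. Then, for $\epsilon\in(0,1/2)$, regression with $F=\eta+(1-2\eta)\phi$ can be solved to error $\epsilon$ in time*

$$\operatorname{poly}\big(n,\log(1/\delta)\big)\cdot T(\kappa\epsilon/8)^{O(\log(1/\epsilon))}.$$

For constant $\epsilon$ and polynomial $T$, this is polynomial time.

We use the following form of the LPN assumption (Blum et al., 1993). For every constant $\eta\in(0,1/2)$, no polynomial-time algorithm has constant advantage in distinguishing uniform examples labeled by a random parity with noise rate $\eta$ from uniform examples with random labels.

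**Corollary 10.** *Let $\Phi$ be the class of parities. Noiseless regression for $\Phi$ is efficient. Under LPN, for every constant $\alpha\in(1/2,1]$ there is a constant $\epsilon_0>0$ such that no polynomial-time algorithm with reset access finds $(\alpha,\epsilon_0)$-covers with probability $3/4$, even when $S=H=A=2$.*

## 5 Conclusions

We proved that noisy regression is the minimal oracle for reward-free exploration of Block MDPs with resets, for every decoder class. Resets remove the noise in what follows an observation, but an explorer must still compare the mixtures that different actions produce. That comparison is as hard as regression. The equivalence concerns $(1,\epsilon)$-covers. For $\alpha<1$ we proved only the necessary condition in Theorem 9, and we make no claim about reward maximization.

## A Proofs

We repeatedly use *validation*. The quantity $\mathbb E(R(x)-y)^2-e(R)$ does not depend on $R$. By Hoeffding's inequality, minimizing the empirical squared loss over $N$ predictors on $O(\tau^{-2}\log(N/\delta))$ fresh examples therefore minimizes $e$ up to $\tau$, with probability at least $1-\delta$.

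### A.1 Proof of Lemma 3

Write $D_C=D(\cdot\mid C)$ and $p=p_C$. The law of total variance gives $p(1-p)=\operatorname{Var}(y\mid C)\ge v_C>0$. By Bayes' rule,

$$P_1^C(x)=D_C(x)\frac{F(x)}p,\qquad P_0^C(x)=D_C(x)\frac{1-F(x)}{1-p}.$$

Since $F$ is constant on each latent state, both are mixtures of the components $O_s=D_C(\cdot\mid\phi=s)$. Subtracting,

$$P_1^C(x)-P_0^C(x)=D_C(x)\,\frac{F(x)-p}{p(1-p)}.$$

Summing against $g$ gives (2). The components have disjoint supports, so

$$\tfrac12\|\theta_1-\theta_0\|_1=\frac{D_C|F-p|}{2p(1-p)}\ge 2\,D_C(F-p)^2=2v_C.\qquad\square$$

### A.2 Proof of Theorem 5

Put $\lambda=\epsilon^3\gamma^2/8$ and $L=\lceil\lambda^{-1/2}\rceil$. We maintain a predictor $R$ with values in the grid $\{0,1/L,\dots,1\}$, starting from $R=0$. We perform $\lceil2/\lambda\rceil$ rounds, each with failure probability at most $\delta'=\delta/\lceil2/\lambda\rceil$.

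**One round.** Call a level set $C$ of $R$ *active* if $v_C\ge\epsilon/4$ and $D(C)\ge\epsilon/(2(L+1))$. The algorithm need not know which sets are active.

Let $J=\lceil\gamma^{-1}\ln(3(L+1)/\delta')\rceil$. Draw a fresh sample and sort it by level set and label. On each level set with enough examples of both labels, run the separator $J$ times on disjoint data. The *candidates* of a level set are these outputs, if any, and the zero function.

For active $C$ and either label $j$, Lemma 3 gives $\Pr[x\in C,\,y=j]\ge\epsilon^2/(8(L+1))$. A polynomial sample thus supplies every active set with enough data, except with probability $\delta'/3$. Except with a further probability $\delta'/3$, every active $C$ has a candidate $g_C$ with $P_1^Cg_C-P_0^Cg_C\ge\gamma$.

Consider the predictors that, on each level set, choose one candidate and assign a grid value to each of its two outputs. There are at most $((J+1)(L+1)^2)^{L+1}$ of them. Choose the next predictor $R'$ among them by validation, with accuracy $\lambda/4$ and failure probability $\delta'/3$. This is efficient because the empirical loss is a sum over level sets, and each term can be minimized separately.

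**Progress.** Let $\bar e=\sum_CD(C)v_C$, so that $\bar e\le e(R)$. Predicting the mean of $F$ on each level set has error $\bar e$. Rounding conditional means to the grid adds at most $1/(4L^2)\le\lambda/4$. Hence

$$e(R')\le\bar e+\lambda/2.$$

Suppose now that $\bar e\ge\epsilon/2$, and let $a$ be the total mass of the active sets. Since every $v_C\le1/4$,

$$\frac\epsilon2\le\bar e\le\frac\epsilon4+\frac14\cdot\frac\epsilon2+\frac a4,$$

so $a\ge\epsilon/2$. Split an active $C$ by $g_C$ and predict the two conditional means. By Lemma 3, this lowers the conditional squared error by

$$\frac{\operatorname{Cov}(g_C,F\mid C)^2}{\operatorname{Var}(g_C\mid C)}\ge4v_C^2\gamma^2\ge\frac{\epsilon^2\gamma^2}4.$$

The total decrease is at least $\lambda$. After rounding and validation, $e(R')\le\bar e-\lambda/2$.

In both cases $e(R')\le\max\{e(R)-\lambda/2,\ \epsilon\}$. The initial error is at most $1$, so the final error is at most $\epsilon$. Evaluating $R'$ takes one evaluation of $R$ and one of a candidate, so the evaluation time grows only additively over the rounds. $\square$

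### A.3 Proof of Theorem 6

We begin with the hybrid argument in the form we need.

**Lemma 11.** *Let $\mathcal T(\omega,z_1,\dots,z_B)\in\{0,1\}$ have independent random inputs. Suppose that its mean when every $z_i\sim\mu_i^1$ exceeds its mean when every $z_i\sim\mu_i^0$ by at least $c>0$. Choose $j$ uniformly from $\{1,\dots,B\}$. Draw and freeze $\omega$, the inputs $z_i\sim\mu_i^1$ for $i<j$, and the inputs $z_i\sim\mu_i^0$ for $i>j$. Let $g$ be the resulting function of $z_j$. Then*

$$\Pr\Big[\mu_j^1g-\mu_j^0g\ge\frac c{2B}\Big]\ge\frac c{2B}.$$

*Proof.* Let $a_j$ be the mean of $\mathcal T$ when $z_i\sim\mu_i^1$ for $i\le j$ and $z_i\sim\mu_i^0$ for $i>j$. The variable $V=\mu_j^1g-\mu_j^0g$ has mean $\frac1B\sum_j(a_j-a_{j-1})\ge c/B$. Since $V\le1$, we also have $\mathbb EV\le\frac c{2B}+\Pr[V\ge\frac c{2B}]$. $\square$

Fix a $\Phi$-pair with gap $\Delta$. Define

$$\beta(x)=\mathbf 1\big[\theta_1(\phi(x))>\theta_0(\phi(x))\big],\qquad Q=\tfrac12(P_0+P_1),$$

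and write $\beta(w)=(\beta(w_1),\dots,\beta(w_m))$. The gap implies $P_1\beta-P_0\beta\ge\Delta$. It also implies that some state $s^*$ has $\theta_1(s^*)-\theta_0(s^*)\ge\Delta/S$.

We always run the explorer with accuracy $\epsilon_0=\Delta/(3SM)$. Note that $T\ge1/\epsilon_0\ge M$. The *list* of a run with start observations $w$ consists of the vectors $(\mathbf 1[\pi(1\mid w_i)>1/2])_{i\le m}$, for $\pi$ in its output. It has at most $T$ elements.

**True runs list the labels.** Let $1\le m\le M$ and $b=\beta(w)$. Then $\mathcal M(w,b)$ is $\Phi$-decodable, and the largest possible probability of reaching $s^*$ at step 2 is $\theta_1(s^*)$. By (1) and (3), with probability at least $3/4$ some returned policy satisfies

$$\frac\Delta S\cdot\frac1m\sum_{i=1}^m\big(1-\pi(b_i\mid w_i)\big)\le\frac\Delta{3SM}.$$

Every summand is then at most $1/3$, so the list contains $\beta(w)$.

**Blind runs.** Let $q(w)$ be the probability that the list of a blind run on $w$ contains $\beta(w)$. For the empty sequence, let the list consist of the empty vector, so that $q=1$. Call $w\in\mathcal X^M$ *transparent* if every prefix of $w$, including $w$ itself, has $q\ge1/2$.

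We give two procedures, one for each of two cases. The separator chooses between them by a fair coin.

**Case 1: a sequence $w\sim Q^M$ is transparent with probability less than $1/2$.** The first procedure begins as follows.

1. Draw $w\sim Q^M$ and a uniform $m\in\{1,\dots,M\}$.
2. Make a blind run on $(w_1,\dots,w_{m-1})$ and pick a uniform element of its list. If the list is empty, output $g=0$.
3. Append a uniform bit to this element, and call the result $b$.

Let $w'=(w_1,\dots,w_m)$. With probability at least $1/2$, the sequence $w$ is not transparent. Given this, $w'$ is its shortest prefix with $q<1/2$ with probability $1/M$. Given also this, the preceding prefix has $q\ge1/2$, so steps 2 and 3 produce $b=\beta(w')$ with probability at least $\frac12\cdot\frac1T\cdot\frac12$. Hence the event

$$\mathcal G=\{\,b=\beta(w')\text{ and }q(w')<1/2\,\}$$

has probability at least $1/(8MT)$.

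For fixed $(w',b)$, define a test $\mathcal T(\omega,z_1,\dots,z_T)$. It runs the explorer on $\mathcal M(w',b)$, using $z_k$ in place of the $k$-th draw from $P_1$. The explorer's random bits, the start indices and the draws from $P_0$ are all part of $\omega$. The test accepts if the list contains $b$.

Suppose that $\mathcal G$ holds. If all $z_k\sim P_1$, this is a true run, and the test accepts with probability at least $3/4$. If all $z_k\sim P_0$, this is a blind run, and the test accepts with probability $q(w')<1/2$.

The procedure outputs the function $g$ of Lemma 11, which applies with $B=T$ and $c=1/8$. It achieves $P_1g-P_0g\ge1/(16T)$ with probability at least $1/(128MT^2)$.

**Case 2: a sequence $w\sim Q^M$ is transparent with probability at least $1/2$.** The second procedure uses a different test $\mathcal T(\omega,z_1,\dots,z_T)$.

1. Draw uniform bits $\sigma\in\{0,1\}^M$.
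2. Set $w_i=z_i$ if $\sigma_i=1$. Otherwise draw $w_i\sim P_0$.
3. Make a blind run on $w$. Accept if some listed vector agrees with $\sigma$ in at least $(1/2+\Delta/4)M$ positions.

Again $\omega$ holds all randomness other than the $z_i$.

Suppose all $z_i\sim P_1$. Then $w\sim Q^M$, so the list contains $\beta(w)$ with probability at least $1/4$. The events $\beta(w_i)=\sigma_i$ are independent, and each has probability

$$\tfrac12\big(P_1\beta+1-P_0\beta\big)\ge\tfrac12+\tfrac\Delta2.$$

By Hoeffding's inequality and a union bound, the test accepts with probability at least $1/4-e^{-M\Delta^2/8}$.

Suppose all $z_i\sim P_0$. Then $w$, and hence the list, is independent of $\sigma$. Hoeffding's inequality and a union bound over the list show that the test accepts with probability at most $Te^{-M\Delta^2/8}$.

By (4), the two probabilities differ by at least $1/4-(T+1)/(16T)\ge1/8$. The procedure outputs the function $g$ of Lemma 11. It achieves $P_1g-P_0g\ge1/(16T)$ with probability at least $1/(16T)$.

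**Conclusion.** The coin selects the appropriate procedure with probability $1/2$. Since $M\le T$, both the advantage and its probability are at least $1/(256T^3)$. Neither procedure uses $\phi$, $\beta$ or $q$, and each needs at most $4T$ samples from either distribution. Evaluating $g$ takes one run of the explorer on stored data. $\square$

### A.4 Proof of Theorem 7

The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ is Theorem 6. For $3\Rightarrow4$, Lemma 3 shows that every $C$ with $v_C\ge\epsilon/4$ gives a $\Phi$-pair with gap $\epsilon/2$, so Theorem 5 applies. Finally, $4\Rightarrow1$ is Theorem 1.

The predictor constructed so far calls the explorer when it is evaluated. We remove these calls by using the predictor to generate nearly noiseless labels, in the spirit of the noiseless reduction of Rohatgi & Foster (2025).

If $\operatorname{Var}(F)\le\epsilon/2$, the empirical mean label has error at most $3\epsilon/4$ with probability at least $1-\delta$. We construct a second candidate, with error at most $\epsilon/2$ when $\operatorname{Var}(F)>\epsilon/2$. Validation with accuracy $\epsilon/4$ then chooses between them.

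Assume $\operatorname{Var}(F)>\epsilon/2$. By Lemma 3, the pair $(P_0,P_1)$ for $C=\mathcal X$ has gap $\epsilon$. Each label has probability at least $\epsilon/2$, so a polynomial sample supplies all the draws needed below with probability at least $1-\delta$. If it does not, we discard the second candidate. Put

$$\ell=\lceil8/\epsilon\rceil,\qquad r=\lceil\log_4(\ell/\delta)\rceil,\qquad T'=T\big(\epsilon^2/(8S)\big),\qquad \xi=\frac{\delta^2}{2r\ell T'}.$$

Use the implication $2\Rightarrow4$ to find $R$ with $e(R)\le\xi^2$.

Draw $u$ uniformly from $[0,1]$. For $j=1,\dots,\ell$, define

$$t_j=\frac{j-1+u}\ell,\qquad \beta_j=\mathbf 1[F>t_j],\qquad \hat\beta_j=\mathbf 1[R>t_j],\qquad \rho_j=D(\beta_j\ne\hat\beta_j).$$

Then $|\ell^{-1}\sum_j\beta_j-F|\le1/\ell$ everywhere. The average $\rho=\ell^{-1}\sum_j\rho_j$ satisfies $\mathbb E_u\rho=D|R-F|\le\xi$. By Markov's inequality, with probability at least $1-\delta$,

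$$\rho\le\frac\delta{2r\ell T'}\le\frac\epsilon{16}.$$

Let $\mathcal M_j$ be the environment that starts at $x\sim D$, where action $\beta_j(x)$ leads to $P_1$ and the other action leads to $P_0$. It is $\Phi$-decodable. For each $j$, run the explorer $r$ times with accuracy $\epsilon^2/(8S)$, simulating $\mathcal M_j$ with $\hat\beta_j$ in place of $\beta_j$.

Couple these runs with runs on the true $\mathcal M_j$. They coincide unless some drawn start observation has $\hat\beta_j\ne\beta_j$, which has probability at most $rT'\ell\rho\le\delta$. Except with probability $\ell4^{-r}\le\delta$, for every $j$ one of the true runs returns a cover. Some state has $\theta_1(s)-\theta_0(s)\ge\epsilon/S$. As in (3), the cover therefore contains a policy with $D|\pi(1\mid\cdot)-\beta_j|\le\epsilon/8$.

Using a fresh sample, select among the policies returned for $j$ one, $\pi_j$, that minimizes $D|\pi(1\mid\cdot)-\hat\beta_j|$ up to $\epsilon/8$. By the triangle inequality, $D|\pi_j(1\mid\cdot)-\beta_j|\le\epsilon/4+2\rho_j$. Hence $\widehat R=\ell^{-1}\sum_j\pi_j(1\mid\cdot)$ satisfies

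$$e(\widehat R)\le D|\widehat R-F|\le\frac1\ell+\frac\epsilon4+2\rho\le\frac\epsilon2.$$

The total failure probability is $O(\delta)$. Rescaling $\delta$ completes the proof. $\square$

### A.5 Proof of Corollary 8

By Theorem 7, it suffices to compare regression with learning under classification noise. For $F=\eta+(1-2\eta)\phi$, thresholding $R$ at $1/2$ has classification error at most $4e(R)/(1-2\eta)^2$. This proves one direction.

For the converse, we equalize the two noise rates, as in Ralaivola et al. (2006). Suppose first that $|f(1)-f(0)|\ge\epsilon$. For $c\in[0,1]$, replace each label $y$ by a Bernoulli variable with mean $(1+y-c)/2$. At $c=(f(0)+f(1))/2$, the new labels or their negations are labels of $\phi$ with noise rate

$$\tfrac12-\tfrac14|f(1)-f(0)|\le\tfrac12-\tfrac\epsilon4.$$

Let the learner use $N$ examples to reach error $\epsilon/4$ with probability $3/4$ under this noise bound. Try every $c$ on a grid of mesh $1/(10N)$, with and without negation. For one trial, the whole sample is within total variation distance $1/10$ of a valid sample. Repeating all trials $O(\log(1/\delta))$ times thus gives, with probability at least $1-\delta/2$, a list containing some $g$ with $D(g\ne\phi)\le\epsilon/4$.

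Consider the predictors $x\mapsto a_{g(x)}$, where $g$ is in the list and $a_0,a_1$ lie on a grid of mesh $\epsilon$. One of them has error at most $\epsilon/4+\epsilon^2/4\le\epsilon/2$. If instead $|f(1)-f(0)|<\epsilon$, a constant among them has error at most $\epsilon/2$. Validation finishes the proof. $\square$

### A.6 Proof of Theorem 9

We construct a separator and apply Theorem 5. Fix $C$ with $v_C\ge\epsilon/4$, write $P_y=P_y^C$, and let $\mu=D(\phi=1\mid C)$. Since $v_C\le\mu(1-\mu)$, both $\mu$ and $1-\mu$ are at least $\epsilon/4$.

We may assume $\mu\le1/2$. Otherwise, exchange the names of the two states and of the two distributions, and output $1-g$ in place of $g$. Guessing which case holds halves the success probability.

Write $\theta_y=P_y(\phi=1)$. We have $p_C\le1/2$, so Bayes' rule gives

$$\theta_1=\frac{\mu(1-\eta)}{p_C}\ge\mu\ge\frac\epsilon4,\qquad \theta_0=\frac{\mu\eta}{1-p_C}\le\min\Big\{\frac12,\ \frac\eta{1-\eta}\,\theta_1\Big\}.$$

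It follows that $\alpha\theta_1-\frac12(\theta_0+\theta_1)\ge\kappa\theta_1$. Since $\alpha\le1$, we also get $\theta_1-\theta_0\ge2\kappa\theta_1\ge\kappa\epsilon/2$.

Put $\epsilon_0=\kappa\epsilon/8$, $T=T(\epsilon_0)$ and $m=\lceil2\kappa^{-2}\ln(4T)\rceil$. Define a test with inputs $u_1,\dots,u_m,z_1,\dots,z_T$ as follows.

1. Draw uniform bits $b\in\{0,1\}^m$. Set $w_i=u_i$ if $b_i=1$, and otherwise draw $w_i\sim O_0$.
2. Run the algorithm on $\mathcal M(w,b)$, using $z_k$ in place of the $k$-th draw from $P_1$.
3. Accept if some returned policy has $\operatorname{agr}(\pi)\ge1/2+\kappa/2$.

Suppose all $u_i\sim O_1$ and all $z_k\sim P_1$. Then $b_i=\phi(w_i)$, so the environment is $\Phi$-decodable. By (1) and (3), with probability at least $3/4$ some policy satisfies

$$(\theta_1-\theta_0)\big(\operatorname{agr}(\pi)-\tfrac12\big)\ge\kappa\theta_1-\epsilon_0\ge\frac{\kappa\theta_1}2.$$

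The test then accepts.

Suppose all $u_i\sim O_0$ and all $z_k\sim P_0$. Then $w$ and the returned policies are jointly independent of $b$. By Hoeffding's inequality, the test accepts with probability at most $Te^{-m\kappa^2/2}\le1/4$.

Apply Lemma 11 with $c=1/2$ and $B=m+T$. With probability at least $1/(4B)$, it gives a function $g$ with advantage at least $1/(4B)$, either between $P_1$ and $P_0$ or between $O_1$ and $O_0$. Because

$$P_1g-P_0g=(\theta_1-\theta_0)\,(O_1g-O_0g), \tag{5}$$

in both cases $P_1g-P_0g\ge\kappa\epsilon/(8B)$.

We cannot sample the pure components $O_0$ and $O_1$. However, given $b$ and the hybrid position, $g$ reads at most $m$ frozen draws from them. Replace each by a draw from $Q=\frac12(P_0+P_1)$. The bounds on $\theta_0$ and $\theta_1$ give $Q\ge(\epsilon/8)O_s$ pointwise for both states. The success probability is therefore at least $(\epsilon/8)^m$ times its previous value.

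We obtain a $\gamma$-separator with $\gamma=(\epsilon/8)^m\kappa\epsilon/(8B)$. For constant $\kappa$, we have $1/\gamma=T^{O(\log(1/\epsilon))}$, and Theorem 5 gives the claim. $\square$

### A.7 Proof of Corollary 10

A Boolean function of one parity is affine over $\mathbb F_2$. Gaussian elimination finds an affine function consistent with a noiseless sample. There are only $2^{n+1}$ such functions, so $O((n+\log(1/\delta))/\epsilon)$ examples suffice.

Now fix $\alpha$ and a constant $\eta$ as in Theorem 9. Put $\epsilon=(1-2\eta)^2/8$ and $\epsilon_0=\kappa\epsilon/8$. By Theorem 9, a polynomial-time algorithm for $(\alpha,\epsilon_0)$-covers yields a polynomial-time learner. On noisy parity examples, with high probability its output satisfies

$$\mathbb E(R(x)-y)^2\le\eta(1-\eta)+\epsilon=\tfrac14-\epsilon.$$

On random labels, every predictor has squared loss at least $1/4$. Estimating the loss on fresh examples distinguishes the two cases, which contradicts LPN. $\square$
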